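# UNICAST DECENTRALIZED ALGORITHM ON GENERAL ROUTES: BALANCE CONDITIONS FOR CONVERGENCE AND A FOUR-USER OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka considered users on a ring who hold strictly monotone operators and bounded convex sets and apply their resolvents with a common diminishing step size. He proved that the weighted means of the iterates converge weakly to the solution of the centralized variational inequality. We allow any order of visits and individual step sizes in $(0,1]$, with no regularity condition on the nonempty intersection of the sets. In Euclidean spaces, two balance conditions characterize the schedules for which the means, and the iterates themselves, converge for all such problems. The same conditions give weak convergence over weakly compact sets in a Banach space when the proximal term is defined by a compact operator. For the original resolvents in a Hilbert space, balance suffices for the means if there are at most three users or if the visits are not too far apart. With four users, balance alone does not suffice. To show this, we construct four closed convex cones in $\ell^2$ for which a product of metric projections fails to converge weakly.

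*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 65K15.

*Key words and phrases.* Monotone operator, resolvent, variational inequality, decentralized algorithm, unrestricted product of projections.

## 1. Introduction

Consider users $i\in I:=\{1,\dots,K\}$, $K\ge2$, who share a network resource. User $i$ has a concave utility function $\mathcal U^{(i)}$ and a convex feasible set $C^{(i)}$, and discloses neither. Together they wish to solve the following problem.

**Problem 1.1** (Network resource allocation problem)**.** Maximize $\sum_{i\in I}\mathcal U^{(i)}$ over $C:=\bigcap_{i\in I}C^{(i)}$.

For differentiable utilities, this is the variational inequality over $C$ for the sum of the monotone operators $A^{(i)}:=-\nabla\mathcal U^{(i)}$. Iiduka [13] treated general monotone operators on a Hilbert space by circulating a point around a ring. In the $m$th circuit, user $i$ replaces the incoming point $x$ with the solution $\bar x$ of

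$$\bar x=P_{C^{(i)}}\big(x-\alpha_mA^{(i)}(\bar x)\big).\tag{1.1}$$

Suppose that the operators are strictly monotone and hemicontinuous, the sets are bounded, closed, and convex, $C\neq\emptyset$, $\alpha_m\downarrow0$, and $\sum\alpha_m=\infty$. Then the weighted means of each user's points converge weakly to the solution [13, Theorem 3.6]. In contrast with Passty's ergodic theorem [20], this result needs no constraint qualification. It does need a fixed cyclic order and a shared sequence of step sizes.

Other orders have been studied under further assumptions.

- The subgradient methods in [15, 21] follow a Markov chain. They concern minimization over one common set in a Euclidean space.
- The methods in [23, 14] sample several constraint sets in a Euclidean space and impose a regularity condition on them.
- Bianchi [3] proved weak ergodic convergence for independent, identically distributed resolvents in a Hilbert space. Bianchi and Hachem [4] proved convergence of the iterates in a Euclidean space under demipositivity. Both use square-summable steps and linear regularity of the domains.

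If the order is unrestricted and regularity is dropped, an old question arises already for $A^{(i)}=0$. Does every product of projections onto finitely many closed convex sets with a common point converge weakly? The answer is yes for subspaces [1] and for three sets [9]; see also [8]. Borodin and Kopecká [7] record the general case as open, and we know of no later answer. The examples in [12, 16, 17] concern the failure of norm convergence.

This paper replaces the ring and the shared step sizes with a condition on balance: the users should accumulate step size at equal rates. The results are as follows.

1. Balance in the mean gives weak convergence of the means whenever the solution is unique, in each of three cases: the proximal term is compact, the gaps between visits satisfy a growth condition, or $K\le3$ in the Hilbert space setting of [13]. The second case contains [13, Theorem 3.6] (Theorem 3.5 (i)).
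2. If the summed operator is strictly monotone, the proximal term is compact, and balance holds asymptotically, then the iterates converge weakly without averaging (Theorem 3.5 (iii)). In finite dimensions this applies to the step (1.1). In infinite dimensions it requires a different norm in the proximal term.
3. Both balance conditions are necessary, even on the real line (Theorem 3.6).
4. The question on projections has a negative answer for four sets. Consequently, for $K\ge4$, balance alone does not ensure convergence of the means of (1.1) in $\ell^2$ (Theorem 3.7).

The balance conditions are modeled on the Kushner–Clark condition of stochastic approximation [18], whose necessity in that setting was studied in [24]. Here the users' steps need not be small when the step sizes are, because each step also enforces a private constraint.

Section 2 collects preliminaries. Section 3 states and proves the results. Section 4 returns to Problem 1.1, and Section 5 concludes.

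## 2. Mathematical preliminaries

### 2.1. Variational Inequality Problems for Monotone Operators

Let $E$ be a real Banach space, and let $\langle\cdot,\cdot\rangle$ be its pairing with $E^*$. We write $\rightharpoonup$ for weak convergence. Let $D\subset E$ be convex. An operator $A\colon D\to E^*$ is *monotone* if $\langle x-y,A(x)-A(y)\rangle\ge0$ on $D\times D$, and *strictly monotone* if the inequality is strict for $x\ne y$. It is *hemicontinuous* if it is weak* continuous on line segments. Put

$$\mathrm{VI}(D,A):=\{x\in D:\langle y-x,A(x)\rangle\ge0\text{ for all }y\in D\}.$$

The next statement is the classical consequence of Minty's lemma and Fan's intersection lemma [11].

**Proposition 2.1.** *Let $D$ be nonempty, weakly compact, and convex, and let $A\colon D\to E^*$ be monotone and hemicontinuous. Then*

$$\mathrm{VI}(D,A)=\{x\in D:\langle y-x,A(y)\rangle\ge0\text{ for all }y\in D\}\neq\emptyset .$$

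*This set is a singleton if $A$ is strictly monotone.*

We also use the fact that a monotone operator defined on a whole Hilbert space is locally bounded [22].

### 2.2. Proximal Terms

Fix a bounded, linear, symmetric operator $Q\colon E\to E^*$ with $\langle x,Qx\rangle>0$ for $x\neq0$. Put

$$(x,y):=\langle x,Qy\rangle,\qquad |x|:=(x,x)^{1/2}.$$

In a Hilbert space one may take $Q=\mathrm{Id}$. If $Q$ is compact, then $x_n\rightharpoonup x$ implies $|x_n-x|\to0$. Every separable $E$ admits a compact $Q$: take $Qx:=\sum_k2^{-k}\langle x,f_k\rangle f_k$, where the unit functionals $f_k$ separate points.

### 2.3. Measures on Weakly Compact Sets

The closed convex hull $X$ of a countable, relatively weakly compact set is compact and metrizable in the weak topology. Hence every bounded sequence of positive Borel measures on $X$ has a subsequence that converges against all continuous functions. A probability measure carried by a closed convex subset of $X$ has a barycenter in that subset.

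## 3. Unicast decentralized algorithm on general routes

### 3.1. System Model, Assumptions, and Problem Formulation

**Assumption 3.1.**

(A1) Each $C^{(i)}\subset E$ is weakly compact and convex, and $C:=\bigcap_{i\in I}C^{(i)}\ne\emptyset$.

(A2) Each $A^{(i)}\colon C^{(i)}\to E^*$ is monotone and hemicontinuous.

Put $A:=\sum_{i\in I}A^{(i)}$ on $C$. Where indicated, we also assume:

(A3) $A$ is strictly monotone on $C$.

**Problem 3.2** (Centralized variational inequality problem)**.** Find $x^*\in\mathrm{VI}(C,A)$.

By Proposition 2.1, a solution exists, and it is unique under (A3).

### 3.2. Algorithm and Convergence Analysis

A *schedule* is a sequence $(i_n,\gamma_n)_{n\ge1}$ in $I\times(0,1]$ in which every user occurs infinitely often. We call $(i_n)$ its *route*.

**Algorithm 3.3** (Unicast algorithm on a general route)**.**

Step 0. Choose $x_0\in E$, and set $n:=1$.

Step 1. User $i_n$ receives $x_{n-1}$ and computes the point $x_n\in C^{(i_n)}$ such that

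$$\gamma_n\langle y-x_n,A^{(i_n)}(x_n)\rangle+(y-x_n,\,x_n-x_{n-1})\ge0\qquad(y\in C^{(i_n)}).\tag{3.1}$$

Step 2. This user updates its mean and sends $x_n$ to user $i_{n+1}$. Increase $n$ by one, and return to Step 1.

Once user $i$ has been visited, its mean is

$$z_n^{(i)}:=\sum_{k\le n,\ i_k=i}\gamma_kx_k\Big/\sum_{k\le n,\ i_k=i}\gamma_k .$$

Proposition 2.1 shows that $x_n$ exists and is unique. When $Q=\mathrm{Id}$, (3.1) is the resolvent step (1.1) with step size $\gamma_n$.

We measure time by step size. Put $t_0:=0$ and $t_n:=\gamma_1+\dots+\gamma_n$, and suppose that $t_n\to\infty$. For $t\in(t_{n-1},t_n]$, put $n(t):=n$, and let $\chi_i(t)$ be $1$ if $i_n=i$ and $0$ otherwise. The *imbalance* at time $t$ is

$$\beta(t):=\max_{i\in I}\ \max_{0\le h\le1}\left|\int_t^{t+h}\Big(\chi_i(s)-\frac1K\Big)ds\right|.$$

Divide the steps into consecutive *rounds*, each of which ends as soon as it contains every user. Let $L_m$ be the number of steps in round $m$, and let $\tau_m$ be the sum of their step sizes. Put $\vartheta(t):=\min\{1,L_m\tau_m\}$ when $n(t)$ lies in round $m$.

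**Condition 3.4.** Each of the following includes the requirement $t_n\to\infty$.

(C1) $\lim_{T\to\infty}T^{-1}\int_0^T\beta(t)\,dt=0$.

(C2) $\lim_{t\to\infty}\beta(t)=0$.

(C3) $\lim_{T\to\infty}T^{-1}\int_0^T\vartheta(t)\,dt=0$.

Clearly (C2) implies (C1).

**Theorem 3.5.** *Assume* (A1), (A2), (C1), *and at least one of the following:*

(a) *$Q$ is compact;*

(b) (C3) *holds;*

(c) *$K\le3$, $E$ is a Hilbert space, $Q=\mathrm{Id}$, and each $A^{(i)}$ extends to a monotone operator on $E$.*

*Then Algorithm 3.3 has the following properties.*

(i) *$z_n^{(i)}-z_n^{(j)}\rightharpoonup0$ for all $i,j\in I$, and every weak cluster point of $(z_n^{(i)})$ solves Problem 3.2. In particular, if the solution $x^*$ is unique, then $z_n^{(i)}\rightharpoonup x^*$.*

(ii) *Under* (A3), *$t_n^{-1}\sum_{k\le n}\gamma_k|\langle x_k-x^*,f\rangle|\to0$ for every $f\in E^*$.*

(iii) *Under* (A3), (C2), *and* (a), *$x_n\rightharpoonup x^*$.*

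To recover [13, Theorem 3.6], take the first computed point of that algorithm as $x_0$. Round $m$ then visits $2,\dots,K,1$ with step size $\alpha_m$. During this round, $|\int_0^t(\chi_i-1/K)|\le\alpha_m$ and $L_m\tau_m=K^2\alpha_m$. Thus (C2) and (C3) hold whenever $\alpha_m\to0$ and $\sum\alpha_m=\infty$. Even on the ring, (ii) is stronger than convergence of the means, since the absolute value lies inside the sum.

**Theorem 3.6.** *Fix a schedule. Consider all problems with $E=\mathbb R$, $Q=\mathrm{Id}$, $C^{(i)}=[-1,1]$, $x_0\in[-1,1]$, and $A^{(i)}(x)=x-c_i$, where $|c_i|\le1$ and $\sum_ic_i=0$. If all the means converge to the solution for each such problem, then* (C1) *holds. If the iterates converge to the solution for each such problem, then* (C2) *holds.*

These problems embed in every nonzero Euclidean space, where (a) is automatic. So there (C1) and (C2) are necessary and sufficient for convergence of the means and of the iterates, respectively, on all problems satisfying (A1)–(A3). The next theorem shows that the bound on $K$ in (c) is sharp.

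**Theorem 3.7.**

(i) *There are four closed convex cones $Y_1,\dots,Y_4\subset\ell^2$, a point $\xi_0$, and a route $(i_n)$ such that $\xi_n:=P_{Y_{i_n}}(\xi_{n-1})$ does not converge weakly.*

(ii) *Let $K\ge4$, $E=\ell^2$, and $Q=\mathrm{Id}$. There are sets satisfying* (A1), *continuous affine strictly monotone operators $A^{(i)}\colon E\to E$, an initial point, and a schedule satisfying* (C2) *such that, for some $i$, no weak cluster point of $(z_n^{(i)})$ belongs to $C$.*

### 3.3. Lemmas and Proof of Theorem 3.5

In this subsection, (A1) and (A2) hold and $t_n\to\infty$. After a translation, we may assume that $0\in\mathrm{VI}(C,A)$. Let $X$ be the closed convex hull of $\{0,x_0,x_1,\dots\}$, equipped with the weak topology, and put $D:=C\cap X$.

**Lemma 3.8.** *For $y\in C^{(i_n)}$,*

$$|x_n-y|^2+|x_n-x_{n-1}|^2\le|x_{n-1}-y|^2+2\gamma_n\langle y-x_n,A^{(i_n)}(y)\rangle.\tag{3.2}$$

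*For $y\in C$, put $v_k(y):=|x_k-x_{k-1}|^2+\big||x_k-y|^2-|x_{k-1}-y|^2\big|$. There is a constant $M_y$ such that*

$$\sum_{m<k\le n}v_k(y)\le M_y(1+t_n-t_m)\qquad(m<n).\tag{3.3}$$

*Proof.* Inequality (3.2) follows from (3.1), monotonicity, and the identity

$$2(y-x_n,x_n-x_{n-1})=|x_{n-1}-y|^2-|x_n-y|^2-|x_n-x_{n-1}|^2.$$

Put $\delta_k:=|x_k-y|^2-|x_{k-1}-y|^2$. Since $X$ is bounded, (3.2) gives $\delta_k+|x_k-x_{k-1}|^2\le c\gamma_k$ for some $c=c(y)\geq 0$. Hence $|\delta_k|\le2c\gamma_k-\delta_k$ and $v_k(y)\le3c\gamma_k-2\delta_k$. The sum of the $\delta_k$ telescopes and is bounded. □

We study limits of occupation measures, a standard tool in stochastic approximation [2]. Consider intervals $W_l=(t_{m_l},t_{n_l}]$ of lengths $T_l$. Call $(W_l)$ *admissible* if

$$\inf_lT_l>0\quad\text{and}\quad T_l^{-1}\int_{W_l}\beta\to0.$$

Define

$$\mu_l^{(i)}:=\frac1{T_l}\sum_{m_l<k\le n_l,\ i_k=i}\gamma_k\,\delta_{x_k},$$

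where $\delta_x$ is the unit mass at $x$. In the next three lemmas, $(W_l)$ is admissible and $\mu_l^{(i)}\to\mu^{(i)}$ for each $i$. Thus $\mu:=\sum_i\mu^{(i)}$ is a probability measure.

For $0<h\le\min\{1/4,\inf_lT_l\}$, divide $W_l$ into $\lfloor T_l/h\rfloor$ equal half-open *cells*. Their length lies in $[h,2h]$. For a cell $J$, put $\beta_J:=\max_i|\int_J(\chi_i-1/K)|$. Then $\beta_J\le2\beta(t)$ for every $t$ in the preceding cell. Therefore, for fixed $h$,

$$\frac1{T_l}\sum_{J\text{ not first}}\beta_J\le\frac2{hT_l}\int_{W_l}\beta\longrightarrow0.\tag{3.4}$$

The last part of the next proof adapts arguments for products of projections in [8, 9, 10].

**Lemma 3.9.** *We have $\mu(D)=1$ in cases* (a) *and* (c). *This also holds in case* (b) *if $m_l=0$ and $n_l\to\infty$.*

*Proof.* The function $d_i(x):=\min_{y\in C^{(i)}}|x-y|$ is bounded and lower semicontinuous on $X$, and it vanishes exactly on $C^{(i)}$.

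*Case* (b). Let $V_m$ be the sum of $|x_k-x_{k-1}|^2$ over round $m$. Every user occurs in this round, so $d_i(x_k)\le\sqrt{L_mV_m}$ throughout it. Fix $\varepsilon\in(0,1)$. By (C3), the rounds with $L_m\tau_m>\varepsilon$ occupy a part of $W_l$ of length $o(T_l)$. The other rounds that meet $W_l$ end before time $T_l+1$. For them, (3.3) gives

$$\sum\tau_m\sqrt{L_mV_m}\le\sqrt\varepsilon\sum\sqrt{\tau_mV_m}\le\sqrt{\varepsilon M_0}\,(T_l+2).$$

Hence $\int d_i\,d\mu\le\sqrt{\varepsilon M_0}$ for all $i$ and $\varepsilon$, which proves the claim.

*Cases* (a) *and* (c). Suppose that $\mu(D)<1$. Choose an open set $U\subset X$ with $\mu(U)>0$ and $\overline U\cap D=\emptyset$. Let $y_1=0,y_2,\dots$ be norm dense in $D$. We claim that for every $r\geq1$ there are indices $k_r<k_r'$ such that $x_{k_r}\in U$, every user occurs among the steps $k_r,\dots,k_r'$, and

$$t_{k'_r}-t_{k_r}\le\frac1r,\qquad\sum_{k_r<k\le k_r'}\ \sum_{s\le r}v_k(y_s)\le\frac1r.\tag{3.5}$$

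Assign the weight $\sum_{s\le r}v_k(y_s)$ to the cell containing $t_k$. Call a cell *bad* if it is first or last, if its total weight exceeds $1/(3r)$, or if some $\chi_i$ vanishes on it.

There are at least $T_l/(2h)$ cells. By (3.3), the number of cells of excessive weight is $O(1+T_l)$, with a constant independent of $h$. A cell on which some $\chi_i$ vanishes has $\beta_J\ge h/K$. By (3.4), the upper limit in $l$ of the proportion of bad cells is therefore $O(h)$. On the other hand, for large $l$, a proportion at least $\mu(U)/2$ of the cells contain a time $t$ with $x_{n(t)}\in U$.

Thus, for small $h\le1/(6r)$ and large $l$, there are three consecutive cells, none of them bad, the first of which contains such a time $t$. Put $k_r:=n(t)$. Since $K\ge2$, the third cell contains a point $t_{k_r'}$. Every user is active in the second cell, so the claim follows.

Passing to a subsequence, let $x_{k_r}\rightharpoonup p$. Then $p\in\overline U$, so $p\notin C$.

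In case (a), $|x_{k_r}-p|\to0$. Let $j_r\in[k_r,k'_r]$ be the first index whose user's set does not contain $p$. We may assume that this is always user $i$. Apply (3.2) with $y=p$ to the steps strictly between $k_r$ and $j_r$. Together with (3.5), this gives $|x_{j_r}-p|\to0$. Hence $d_i(p)=0$, a contradiction.

In case (c), the operators are bounded on a ball of some radius $\rho$ about $0$. Monotonicity against the points of this ball gives a constant $M$ such that

$$\rho\|A^{(i)}(x)\|\le\langle x,A^{(i)}(x)\rangle+M\qquad(x\in X).$$

Also, (3.1) with $y=0$ gives $2\gamma_k\langle x_k,A^{(i_k)}(x_k)\rangle\le v_k(0)$. By (3.5),

$$\sum_{k_r<k\le k_r'}\gamma_k\|A^{(i_k)}(x_k)\|\to0.$$

If $i_k=i_{k-1}$, then (3.1) with $y=x_{k-1}$ gives $\|x_k-x_{k-1}\|\le\gamma_k\|A^{(i_k)}(x_k)\|$. So on $(k_r,k_r']$ the total length of the steps that repeat a user tends to zero. By (3.5), so does the largest length of a single step.

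Let $j_r$ be the last index such that the steps $k_r,\dots,j_r$ omit some user. These steps involve exactly $K-1\le2$ users, which we may take to be independent of $r$. By the preceding paragraph, $x_{k_r}$ and $x_{j_r}$ are within $o(1)$ of the set of each of these users. Moreover, $x_{j_r}$ is within $o(1)$ of the remaining set. Hence $p$ belongs to the sets of these $K-1$ users, and along a subsequence $x_{j_r}\rightharpoonup q\in D$.

By (3.5), $\|x_{j_r}\|^2-\|x_{k_r}\|^2\to0$ and $\langle q-p,y_s\rangle=0$ for every $s$. Thus $\langle q-p,q\rangle=0$. Summing (3.2) with $y=p$ gives

$$\|x_{j_r}-p\|^2\le\|x_{k_r}-p\|^2+o(1),$$

and hence $\langle q-p,p\rangle\ge0$. It follows that $\|q-p\|^2\le0$, which contradicts $p\notin C$. □

**Lemma 3.10.** *If $\mu(D)=1$, then $\mu^{(i)}=\mu/K$ for every $i$.*

*Proof.* Let $\mathcal F$ consist of the continuous functions $F$ on $X$ for which there is a constant $M$ with

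$$\sum_{m<k\le n}|F(x_k)-F(x_{k-1})|\le M(1+t_n-t_m)\qquad(m<n).$$

This is an algebra containing the constants. By (3.3) and the identity $2(x,y)=|x|^2-|x-y|^2+|y|^2$, it contains $(\cdot,y)$ for each $y\in D$. It therefore separates the points of $D$.

For $F\in\mathcal F$ and a cell $J$,

$$\left|\int_J\Big(\chi_i(t)-\frac1K\Big)F(x_{n(t)})\,dt\right|\le\|F\|_\infty\beta_J+2h\operatorname*{osc}_{t\in J}F(x_{n(t)}).$$

The oscillations add up to at most $M(1+T_l)$, and $\beta_J\le2h$ for the first cell. Sum over the cells, divide by $T_l$, and use (3.4). Letting $l\to\infty$ and then $h\to0$ gives $\int F\,d\mu^{(i)}=K^{-1}\int F\,d\mu$. Both measures are carried by $D$, so the Stone–Weierstrass theorem completes the proof. □

The next proof uses the centroid property of optimal quantizers [19].

**Lemma 3.11.** *If* (A3) *holds, $\mu(D)=1$, and $T_l\to\infty$, then $\mu=\delta_0$.*

*Proof.* Suppose that $\mu\ne\delta_0$. For a Borel set $G$ of positive measure, let $b_G\in D$ be the barycenter of $\mu$ conditioned on $G$. Then

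$$\int_G\big(2(x,b)-|b|^2\big)\,d\mu(x)=\mu(G)\big(|b_G|^2-|b-b_G|^2\big).\tag{3.6}$$

By Fatou's lemma, the function

$$\psi(b):=\int\max\{0,2(x,b)-|b|^2\}\,d\mu(x)$$

is upper semicontinuous on $D$. Let $b$ maximize it. By (3.6), $\psi(b_G)\ge\mu(G)|b_G|^2$ for every $G$. Some half-space $\{x:\langle x,f\rangle>0\}$ has positive measure, so $\psi(b)>0$ and $b\ne0$.

Now put $G:=\{x:2(x,b)>|b|^2\}$ and $Z:=\{x:2(x,b)=|b|^2\}$. By (3.6),

$$\psi(b)\le\psi(b_G)-\mu(G)|b-b_G|^2,$$

so $b_G=b$. In the same way, $b_{G\cup Z}=b$. If $\mu(Z)>0$, these equalities give $b=b_Z\in Z$, which is impossible. Hence $\mu(Z)=0$.

Define

$$\Phi(x):=\min_{y\in\{0,\,b/2\}}\big(|x-y|^2+|y|^2\big).$$

The minimum is attained at $y(x):=b/2$ for $x\in G$, and at $y(x):=0$ otherwise. With $y=y(x_{k-1})$, (3.2) yields

$$\Phi(x_k)-\Phi(x_{k-1})\le2\gamma_k\langle y-x_k,A^{(i_k)}(y)\rangle.\tag{3.7}$$

We next show that $y(x_{k-1})$ can be replaced with $y(x_k)$ on average. For $t\in(t_{k-1},t_k-\varepsilon]$, we have $\beta(t)\ge\varepsilon/K$. So for each $\varepsilon>0$, the steps with $\gamma_k>2\varepsilon$ occupy a part of $W_l$ of length $o(T_l)$. Hence $\sum\gamma_k^2=o(T_l)$ over $W_l$. By (3.3) and the Cauchy–Schwarz inequality, $\sum\gamma_k|x_k-x_{k-1}|=o(T_l)$ as well. If $y(x_{k-1})\ne y(x_k)$, then

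$$\big|2(x_k,b)-|b|^2\big|\le2|b|\,|x_k-x_{k-1}|.$$

Since $\mu(Z)=0$, these steps also occupy a length $o(T_l)$.

The functions $x\mapsto\langle y(x)-x,A^{(i)}(y(x))\rangle$ are bounded on $X$ and continuous off $Z$. Sum (3.7) over $W_l$, divide by $T_l$, and apply Lemma 3.10. Since $\Phi$ is bounded on $X$,

$$0\le\int\langle y(x)-x,A(y(x))\rangle\,d\mu=-\mu(G)\Big\langle\frac b2,A\Big(\frac b2\Big)\Big\rangle-\int_{D\setminus G}\langle x,A(0)\rangle\,d\mu .$$

The last integrand is nonnegative because $0\in\mathrm{VI}(C,A)$. By (A3), $\langle b/2,A(b/2)\rangle>\langle b/2,A(0)\rangle\ge0$. The right-hand side is therefore negative, a contradiction. □

*Proof of Theorem 3.5.* (i) Let $n_l\to\infty$. By (C1), the intervals $(0,t_{n_l}]$ are admissible. Pass to a subsequence along which the measures converge. By Lemmas 3.9 and 3.10, every $(z^{(i)}_{n_l})_l$ converges weakly to the barycenter $z\in D$ of $\mu$. For $y\in C$, sum (3.2), divide by $t_{n_l}$, and take the limit. This gives

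$$0\le\sum_{i\in I}\int\langle y-x,A^{(i)}(y)\rangle\,d\mu^{(i)}(x)=\frac1K\langle y-z,A(y)\rangle .$$

By Proposition 2.1, $z\in\mathrm{VI}(C,A)$. Since $(n_l)$ was arbitrary, (i) follows.

(ii) By Lemma 3.11, every measure $\mu$ obtained in this way is $\delta_0$. Integrate the continuous function $|\langle\cdot,f\rangle|$.

(iii) Now $|\cdot|$ is continuous on $X$, so the proof of (ii) gives $\liminf_n|x_n|=0$. Suppose that $\limsup_n|x_n|^2>2\varepsilon>0$. Choose $m_l<n_l$ with $m_l\to\infty$ such that

$$|x_{m_l}|^2\le\varepsilon,\qquad|x_{n_l}|^2\ge2\varepsilon,\qquad|x_k|^2>\varepsilon\quad(m_l<k\le n_l).$$

For $W_l:=(t_{m_l},t_{n_l}]$, (3.2) with $y=0$ gives

$$\varepsilon\le-2T_l\sum_{i\in I}\int\langle x,A^{(i)}(0)\rangle\,d\mu_l^{(i)}(x).\tag{3.8}$$

Hence $\inf_lT_l>0$, and $(W_l)$ is admissible by (C2). Pass to a subsequence along which the measures converge. Since $\int|x|^2d\mu\ge\varepsilon$, Lemmas 3.9 and 3.11 force $(T_l)$ to be bounded. By Lemma 3.10, the sum in (3.8) tends to $K^{-1}\int_D\langle x,A(0)\rangle\,d\mu\ge0$. This contradicts (3.8).

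Thus $|x_n|\to0$. So $0$ is the only cluster point of $(x_n)$ in the compact space $X$. □

### 3.4. Proof of Theorem 3.6

The solution is $0$, and the iteration reads

$$x_n-x_{n-1}=\gamma_n(c_{i_n}-x_n).\tag{3.9}$$

If all $c_i=0$ and $x_0=1$, then $x_n\ge e^{-t_n}$. Either hypothesis therefore implies $t_n\to\infty$.

Fix $j\in I$, and take $c_j:=1-1/K$ and $c_i:=-1/K$ for $i\ne j$. Put $x(t):=x_{n(t)}$, and let $\hat x$ be the piecewise affine function with $\hat x(t_n)=x_n$. By (3.9),

$$\int_t^{t+h}\Big(\chi_j-\frac1K\Big)=\hat x(t+h)-\hat x(t)+\int_t^{t+h}x(s)\,ds.$$

Since $|x_n-x_k|\le2|t_n-t_k|$, for $0<\delta\le1\le t_n$ we have

$$|x_n|\le2\delta+\frac1\delta\int_{t_n-\delta}^{t_n}|x(s)|\,ds.$$

The step sizes are at most $1$. Hence, for $t\ge2$,

$$\max_{0\le h\le1}\left|\int_t^{t+h}\Big(\chi_j-\frac1K\Big)\right|\le4\delta+\Big(1+\frac2\delta\Big)\int_{t-2}^{t+2}|x(s)|\,ds.\tag{3.10}$$

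If $x_n\to0$, then (3.10) gives (C2), since $j$ and $\delta$ are arbitrary.

If all the means tend to $0$, multiply (3.9) by $x_n$ and sum. This gives

$$\sum_{k\le n}\gamma_kx_k^2\le\frac12+\sum_{i\in I}c_i\sum_{k\le n,\ i_k=i}\gamma_kx_k=o(t_n).$$

Thus $\int_0^T|x(s)|\,ds=o(T)$, and (3.10) gives (C1). □

### 3.5. Lemmas and Proof of Theorem 3.7

Borodin and Kopecká [7] showed that weak divergence forces a chain of weak cluster points linked by one-sided inequalities. We first construct paths with inequalities of this kind. We then realize the paths as weak limits of a projection orbit.

**Lemma 3.12.** *There are a separable Hilbert space $H_1$, unit vectors $u_j$, an orthonormal sequence $(g_j)$ orthogonal to every $u_k$, and finite polygonal paths $\Pi_1,\Pi_2,\dots$ in a ball $\{\|w\|\le R\}$, with edges colored $1,2,3$, that have the following properties.*

(i) *The path $\Pi_j$ uses all three colors, and its first edge is $[0,u_1]$. Its last vertex is $\sigma_jg_j+\theta_ju_{j+1}$, where $\sigma_j,\theta_j>0$ and $\sum_j\theta_j<\infty$. For $k\ne j$, the path $\Pi_k$ is orthogonal to $g_j$.*

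(ii) *List the directed edges of $\Pi_1,\Pi_2,\dots$ in order. If $x$ lies on an edge $[w,w']$ or on a later edge of the same color, then $\langle w'-w,x\rangle\ge0$. For edges of color $3$, also $\langle w'-w,g_j\rangle\ge0$ for all $j$.*

*Proof.* Let $H_1$ have the orthonormal basis $\{e_k,g_k,f_k:k\ge1\}$. Put

$$u_k:=\sum_{j\ge k}\Big(\prod_{k\le i<j}2^{-i}\Big)\sqrt{1-4^{-j}}\;e_j .$$

These are unit vectors with positive mutual inner products, and

$$u_k=\sqrt{1-4^{-k}}\,e_k+2^{-k}u_{k+1}.$$

*Step 1: uncolored paths.* Let $e,e'$ be orthonormal, and let $\rho>0$, $0\le\phi<\pi/2$, $N\ge2$, and $\omega:=(\pi/2-\phi)/N$. A *turn* is the path with vertices

$$\rho(\cos\omega)^{-i}\big(\cos(\phi+i\omega)\,e+\sin(\phi+i\omega)\,e'\big)\qquad(0\le i\le N).$$

The side leaving vertex $i$ has direction $-\sin(\phi+i\omega)e+\cos(\phi+i\omega)e'$. This direction has a nonnegative inner product with every point on that side or on a later side. As $N\to\infty$, the side lengths tend to $0$ and $(\cos\omega)^{-N}\to1$.

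Let $\Gamma_k$ be a turn starting at $u_k$, with $(e,e')=(e_k,u_{k+1})$. Let $\Gamma'_k$ be a turn starting at $\sqrt{1-4^{-k}}e_k$, with $(e,e')=(e_k,g_k)$, translated by $2^{-k}u_{k+1}$. Both paths start at $u_k$. Take $N$ so large that all sides have length at most $1$ and $(\cos\omega)^{-N}\le1+2^{-k}$. All points of these paths then have norm at most $2$.

Number the sides of $\Gamma_1,\Gamma_1',\Gamma_2,\Gamma_2',\dots$ in order as $\Sigma_s=[p_s,p_s+d_s]$, $s\ge1$. Each point of $\Gamma_k\cup\Gamma'_k$ is a nonnegative combination of $e_k,g_k,u_{k+1}$, with a positive coefficient of $u_{k+1}$. Hence

$$m_l:=\min\{\langle y,\tilde y\rangle:y,\tilde y\in\Sigma_1\cup\dots\cup\Sigma_l\}\in(0,1].$$

Paths with index greater than $k$ are orthogonal to $e_k$ and $g_k$. Therefore

$$\langle d_s,y\rangle\ge0\qquad(l\ge s,\ y\in\Sigma_l),\tag{3.11}$$

except possibly when $\Sigma_s$ is a side of some $\Gamma_k$ and $\Sigma_l$ is a side of the corresponding $\Gamma'_k$.

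*Step 2: colored edges.* We choose parameters by induction on $l$. Given $\epsilon_s,\kappa_s>0$ for $s<l$, put

$$F_l:=9\sum_{s<l}\frac{f_s}{\epsilon_s}.$$

Choose $\eta_l=1/N_l$, with an integer $N_l\ge4$, such that

$$\eta_l\|F_l\|^2\le2^{-l}m_l,\qquad18\eta_l\le\kappa_sm_l\quad(s<l).\tag{3.12}$$

Then put $\kappa_l:=2^{-l}\eta_l$ and $\epsilon_l:=(\kappa_lm_l/2)^{1/2}$.

Divide $\Sigma_l$ into $N_l$ equal parts. With a part $[y,y']$, associate the five-edge *piece* with the vertices

$$\begin{aligned}
w_0&=y,&w_1&=(1+\kappa_l)y+\epsilon_lf_l,\\
w_2&=(1+\kappa_l)y'+\epsilon_lf_l+\eta_lF_l,\quad&w_3&=(1+2\kappa_l)y'-\epsilon_lf_l+\eta_lF_l,\\
w_4&=(1+3\kappa_l)y'-\epsilon_lf_l,&w_5&=(1+4\kappa_l)y'.
\end{aligned}$$

Color its edges $3,1,3,2,3$ in this order. Every point of the piece has the form

$$x=\lambda\tilde y+af_l+bF_l,\qquad\tilde y\in\Sigma_l,\quad1\le\lambda\le2,\quad|a|\le\epsilon_l,\quad0\le b\le\eta_l.$$

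In particular, $\|x\|\le6$. We have $a=\epsilon_l$ on color $1$ and $a=-\epsilon_l$ on color $2$.

Take an edge of a piece of $\Sigma_s$, and such a point $x$ on an edge of the same color. We check the sign of the inner product, using $\langle F_s,F_l\rangle=\|F_{\min\{s,l\}}\|^2$.

- *Color 1.* The direction is $(1+\kappa_s)d_s+F_s$. For $l<s$, its inner product with $x$ is at least $-8+9$. For $l\ge s$, it is nonnegative whenever (3.11) holds.
- *Color 2.* The direction is $2^{-s}y'-F_s$ with $y'\in\Sigma_s$. The inner product is at least $9-\eta_l\|F_l\|^2$ for $l<s$, and at least $2^{-s}m_l-\eta_l\|F_l\|^2$ for $l\ge s$. Both bounds are nonnegative by (3.12).
- *Color 3.* The direction is $\kappa_sy+\sigma f_s$ with $y\in\Sigma_s$ and $|\sigma|\le2\epsilon_s$. The inner product is positive for $l<s$. It is at least $\kappa_sm_s-2\epsilon_s^2=0$ for $l=s$, and at least $\kappa_sm_l-18\eta_l\ge0$ for $l>s$. This direction also has a nonnegative inner product with every $g_j$.

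*Step 3: assembly.* The path $\Pi_j$ starts with $[0,u_1]$, colored $3$. It continues with the pieces of $\Gamma_1,\dots,\Gamma_{j-1},\Gamma_j'$ in order. Each piece is multiplied by the positive scalar that makes it start where the preceding edge ends. These scalars are at most

$$\prod_s(1+4\kappa_s)^{N_s}\prod_k(1+2^{-k})\le\exp(5).$$

This proves (i), with $R=6\exp(5)$ and $\theta_j\le2^{-j}\exp(5)$.

Positive scalars preserve the signs found in Step 2. The exception to (3.11) does not occur in (ii), because $\Gamma_k'$ is used only in $\Pi_k$, whereas $\Gamma_k$ is first used in $\Pi_{k+1}$. Finally, $u_1$ has a nonnegative inner product with every point of every path and with every $g_j$. It is also an endpoint of an edge of color $3$ in the first piece. So (ii) holds for the edges $[0,u_1]$ too, whether they come earlier or later. □

**Lemma 3.13.** *In a separable Hilbert space $H$ there are bounded sequences $(a_n),(b_n)$ with $a_n\neq b_n$, and colors $c_n\in\{1,2,3\}$, each occurring infinitely often, such that:*

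(i) *$\langle b_n-a_n,b_n\rangle=0$;*

(ii) *$\langle b_k-a_k,x\rangle\ge0$ whenever $k<n$, $c_k=c_n$, and $x\in[a_n,b_n]$;*

(iii) *$\sum_n\|a_{n+1}-b_n\|\le1/8$;*

(iv) *both $0$ and a unit vector are weak cluster points of $(a_n)$.*

*Proof.* Obtain $H$ by adjoining an orthonormal sequence $h_0,h_1,\dots$ to $H_1$. Starting from $r_0h_0$, where $r_0^2:=2R^2+1+\sum_j\theta_j^2$, we make moves of two kinds. Each move consists of finitely many steps, and these steps will be the pairs $(a_n,b_n)$.

*Edge move.* Suppose that the current point is $w+rh$, where $h$ is one of the adjoined vectors and $[w,w']$ is the next edge. Divide the edge into $N\ge8$ equal parts with endpoints $w_i$. Pass through the points $w_i+\rho_ih$, where $\rho_0:=r$ and $\rho_i$ is the larger root of

$$\rho_i(\rho_{i-1}-\rho_i)=\langle w_i-w_{i-1},w_i\rangle .$$

By Lemma 3.12, the right-hand side lies in $[0,2R^2/N]$. As long as $\rho_{i-1}\ge R$, the root exists and $0\le\rho_{i-1}-\rho_i\le4R/N$. Each step satisfies (i) and has squared length at most $20R^2/N^2$.

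*Renewal.* Suppose that the current point is $w+re$, where $e$ is a unit vector orthogonal to $w$. Let $h'$ be the first unused adjoined vector, and put $\omega:=\pi/(2N)$ with $N\geq2$. Pass through the points

$$w+r(\cos\omega)^i\big(\cos(i\omega)\,e+\sin(i\omega)\,h'\big)\qquad(0\le i\le N).$$

Step $i$ has direction $-\sin(i\omega)e+\cos(i\omega)h'$, so it satisfies (i).

Traverse $\Pi_1,\Pi_2,\dots$ by edge moves. After each edge move, make a renewal with $e=h$. Give both moves the color of the edge. At the end of $\Pi_j$, the point is $\sigma_jg_j+\theta_ju_{j+1}+rh$. Delete the term $\theta_ju_{j+1}$. Then make a *closing renewal*, of color $3$, with $w=0$ and with $e$ in the direction of $\sigma_jg_j+rh$. The $H_1$-component is now zero, and $\Pi_{j+1}$ can begin.

By (i), each step lowers the squared norm by its squared length. Choose $N$ in the $m$th move so that the total decrease is at most $2^{-m}$. The deletions lower the squared norm by $\theta_j^2$. Hence the squared norm stays in $[2R^2,r_0^2]$. By induction, this ensures $\rho_{i-1}\ge R$ in all edge moves.

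We verify (ii). First take a step of a renewal. Its direction has a nonnegative inner product with the remaining points of that renewal. All subsequent points are orthogonal to $e$ and have a nonnegative $h'$-component. So (ii) holds for this step.

Next take a step

$$\Delta=(w_i-w_{i-1})-(\rho_{i-1}-\rho_i)h$$

of an edge move. A later point $x$ of this move, or of the renewal immediately after it, has $H_1$-component in $[w_i,w']$ and $h$-component at most $\rho_i$. Hence

$$\langle\Delta,x\rangle\ge\langle\Delta,w_i+\rho_ih\rangle=0.$$

Any other later point of the same color is orthogonal to $h$. Its $H_1$-component lies on a later edge of that color or, in a closing renewal, is a nonnegative multiple of some $g_j$. Lemma 3.12 (ii) gives $\langle\Delta,x\rangle\ge0$.

At the start of each path the point is $rh$, and after its first edge the point is $u_1+r'h$. The vector $h$ is different for each path, which proves (iv). Finally, $a_{n+1}=b_n$ except at the deletions. Discarding finitely many paths gives (iii). □

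The proof below pairs a cone with a hyperplane, as Hundal did [12]. It approximates prescribed projections by high powers on separated scales, a device of Paszkiewicz that is developed in [16, 17].

*Proof of Theorem 3.7.* (i) Use the sequences of Lemma 3.13. Put $v_n:=(b_n-a_n)/\|b_n-a_n\|$ and $R':=\sup_n\|a_n\|$. Choose positive numbers $\delta_n$ and positive integers $N_n$, in the order $\delta_1,N_1,\delta_2,N_2,\dots$, so that

$$R'\Big((1+\delta_n)^{-N_n}+N_n\sum_{k>n}\delta_k\Big)\le2^{-n-3}.\tag{3.13}$$

For $c=1,2,3$, define

$$\varphi_c(x):=\frac12\sum_{k:\,c_k=c}\delta_k\big(\min\{0,\langle v_k,x\rangle\}\big)^2,\qquad Y_c:=\big\{(x,r)\in H\times\mathbb R:r\ge\sqrt{2\varphi_c(x)}\big\}.$$

Put $Y_4:=H\times\{0\}$. The function $\sqrt{2\varphi_c}$ is continuous, convex, and positively homogeneous. So all four sets are closed convex cones in $H\times\mathbb R\cong\ell^2$.

Projecting $(x,0)$ onto $Y_c$ amounts to minimizing $\|y-x\|^2+2\varphi_c(y)$ over $y$. Therefore

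$$P_{Y_4}P_{Y_c}(x,0)=(J_cx,0),\qquad J_c:=(\mathrm{Id}+\nabla\varphi_c)^{-1},$$

and $J_c$ is nonexpansive.

Fix $n$, let $c:=c_n$, and put

$$y_j:=b_n-(1+\delta_n)^{-j}(b_n-a_n)\in[a_n,b_n].$$

By Lemma 3.13 (ii), the terms with $k<n$ contribute nothing to $\nabla\varphi_c(y_j)$. By Lemma 3.13 (i), the term $k=n$ contributes $y_{j-1}-y_j$ for $j\geq1$. The remaining terms have norm at most $R'\sum_{k>n}\delta_k$. Hence

$$\|J_cy_{j-1}-y_j\|\le R'\sum_{k>n}\delta_k,$$

and (3.13) gives $\|J_c^{N_n}a_n-b_n\|\le2^{-n-3}$.

Start at $\xi_0:=(a_1,0)$ and apply the blocks $(P_{Y_4}P_{Y_{c_n}})^{N_n}$ in order. By nonexpansiveness and Lemma 3.13 (iii), the orbit is within $1/4$ of $(a_n,0)$ at the start of block $n$. By Lemma 3.13 (iv), it has two weak cluster points at distance at least $1/2$.

(ii) If $K>4$, put $Y_i:=\ell^2$ for $i>4$, and insert these indices into the route infinitely often. Let $C^{(i)}$ be the intersection of $Y_i$ with the closed ball of radius $\|\xi_0\|$ about $0$. Since $\|\xi_n\|$ is nonincreasing, $\xi_n=P_{C^{(i_n)}}(\xi_{n-1})$.

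The distance from $\xi_n$ to each point of $C$ is nonincreasing, so at most one weak cluster point lies in $C$. For each $i$, choose a weak cluster point $p_i$ of the points produced by user $i$, in such a way that $p_{i_*}\notin C$ for some $i_*$. Fix $0<\varepsilon<\operatorname{dist}(p_{i_*},C)$. Let $S$ be compact, self-adjoint, and positive definite, and put

$$A^{(i)}(x):=S(x-p_i).$$

Choose indices $n(1,1)<\dots<n(1,K)<n(2,1)<\cdots$ such that step $n(m,i)$ belongs to user $i$ and $\xi_{n(m,i)}\rightharpoonup p_i$ as $m\to\infty$. Since $S$ is compact, we can also arrange that

$$\sum_{m,i}\|A^{(i)}(\xi_{n(m,i)})\|\le\frac\varepsilon2.$$

Put $\gamma_{n(m,i)}:=1/m$. Choose the other step sizes positive, summable, and so small that $\sum_n\gamma_n\|A^{(i_n)}(\xi_n)\|\le\varepsilon$. Then $t_n\to\infty$, and each integral $\int_0^t(\chi_i-1/K)$ converges as $t\to\infty$. Hence (C2) holds.

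Run Algorithm 3.3 from $x_0:=\xi_0$. The resolvent used in step $n$ is nonexpansive, and it maps $\xi_{n-1}+\gamma_nA^{(i_n)}(\xi_n)$ to $\xi_n$. By induction, $\|x_n-\xi_n\|\le\varepsilon$ for all $n$. The weighted means of the points $\xi_n$ of user $i_*$ converge weakly to $p_{i_*}$. Every weak cluster point of $(z_n^{(i_*)})$ is therefore within $\varepsilon$ of $p_{i_*}$, and so lies outside $C$. □

## 4. Application to network resource allocation problem

We now give a rule for Problem 1.1 in which no user needs to know the number of users, the route, or the frequencies of the visits.

**Problem 4.1.** Assume (A1). Let each $\mathcal U^{(i)}\colon E\to\mathbb R$ be concave and continuously Fréchet differentiable, and let $\sum_i\mathcal U^{(i)}$ be strictly concave on $C$. Find the maximizer $x^*$ of this sum over $C$.

Let $\nu_i(n)$ be the number of visits to user $i$ in the first $n$ steps. The use of such local counters to equalize the rates of asynchronous updates is due to Borkar [6].

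**Algorithm 4.2** (Resource allocation with local counters)**.** On receiving $x_{n-1}$, user $i=i_n$ sets

$$\gamma_n:=\frac1{(\nu_i(n)+1)\log(\nu_i(n)+1)},\qquad\{x_n\}:=\operatorname*{Argmax}_{x\in C^{(i)}}\Big[\mathcal U^{(i)}(x)-\frac{|x-x_{n-1}|^2}{2\gamma_n}\Big].$$

It updates its mean and sends $x_n$ to a neighbor.

**Corollary 4.3.** *Suppose that $\liminf_n\nu_i(n)/n>0$ for every $i$.*

(i) *If $Q$ is compact, in particular if $\dim E<\infty$, then $x_n\rightharpoonup x^*$.*

(ii) *For any $Q$, if the length of a round beginning at step $n$ is $O(\sqrt n)$, then $z_n^{(i)}\rightharpoonup x^*$ for every $i$.*

*Both hypotheses on the route hold almost surely if $(i_n)$ is an irreducible time-homogeneous Markov chain on $I$.*

*Proof.* The operators $A^{(i)}:=-\nabla\mathcal U^{(i)}$ satisfy (A2) and (A3), and (3.1) is the optimality condition for $x_n$. For a constant $c$ independent of $i$,

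$$\int_0^{t_n}\chi_i=\log\log\nu_i(n)+c+o(1)=\log\log n+c+o(1).$$

Since $\gamma_n\to0$, this gives (C2), and (i) follows from Theorem 3.5 (iii).

Moreover, $\gamma_n=O(1/(n\log n))$. Under the hypothesis of (ii), we thus have $L_m\tau_m\to0$. So (C3) holds, and Theorem 3.5 (i) applies.

An irreducible finite Markov chain visits every state with positive limiting frequency. The time it needs to visit all states has an exponential tail, uniformly in the initial state [5]. By the Borel–Cantelli lemma, a round beginning at step $n$ has length $O(\log n)$ almost surely. □

## 5. Conclusion

We extended the unicast algorithm to general routes and individual step sizes, without a constraint qualification. In Euclidean spaces, (C1) and (C2) characterize convergence of the means and of the iterates for all problems satisfying (A1)–(A3). They remain sufficient for weak convergence in Banach spaces when the proximal term is compact. For the original resolvents of everywhere defined operators in a Hilbert space, (C1) suffices for the means with at most three users. With four or more users, an additional condition is needed, and (C3) is one that suffices. We do not claim that (C3) is the weakest such condition.
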